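# The Exponent of the PTAS for $\ell_p$-Low Rank Approximation: A Tight ETH Lower Bound for $p>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ban, Bhattiprolu, Bringmann, Kolev, Lee and Woodruff approximate the best rank-$k$ matrix in the entrywise $\ell_p$ norm by guessing a small sketch of an optimal factor. In time $n^{\mathrm{poly}(k/\varepsilon)}$ they obtain ratio $1+\varepsilon$ for $0<p<2$ and ratio $3+\varepsilon$ for $p>2$. Anderson, Bakshi and Hopkins recently reached $1+\varepsilon$ for even $p$. We ask how small the polynomial in the exponent can be. For fixed rational $p$, and assuming the Exponential Time Hypothesis (ETH), we prove two lower bounds.

1. For $p>2$ and $\varepsilon$ below a constant depending on $p$, the best exponent for a $(1+\varepsilon)$-approximation is
$$k^{p/2+1}/\varepsilon^{p-1},$$
up to factors polylogarithmic in $k/\varepsilon$. The lower bound holds for fixed $\varepsilon$, for fixed $k$ (including $k=1$), and when both vary. The matching algorithm combines guessing with a coreset of Woodruff and Yasuda.

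2. For $1<p<2$ and every fixed $k$, the exponent cannot be $O(\varepsilon^{-a})$ for any $a<2/(p+1)$. The same algorithm has exponent $\tilde O(1/\varepsilon)$ here, so a gap remains in this range.

## 1 Introduction

In entrywise $\ell_p$-low rank approximation we are given an $n\times d$ matrix $A$, with $n\ge d$, and look for a matrix $L$ of rank at most $k$ that minimizes $\|A-L\|_p^p=\sum_{i,j}|A_{ij}-L_{ij}|^p$. Values of $p$ below 2 discount outliers, and values above 2 ask for a more uniform fit. The singular value decomposition solves the case $p=2$. For other $p$ the known approximation schemes are exponential in $k$ and $1/\varepsilon$.

*Approximation schemes.* Ban et al. [BBB+19] gave a $(1+\varepsilon)$-approximation for $0<p<2$ in time $n^{\mathrm{poly}(k/\varepsilon)}$. They enumerate the possible sketches of an optimal left factor and solve a regression problem for each. With row sampling as the sketch they obtained ratio $3+\varepsilon$ for $p>2$. Mahankali and Woodruff [MW21] reduced the time to $2^{\mathrm{poly}(k/\varepsilon)}+\mathrm{poly}(n)$ for $1\le p<2$, with output rank $3k$. Anderson, Bakshi and Hopkins [ABH26] used the Sherali–Adams hierarchy to obtain a PTAS for even $p>2$, running in time $n^{(k/\varepsilon)^{O_p(1)}}$.

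*Lower bounds.* Much less is known in the other direction. For $p>2$, Ban et al. showed under ETH that beating a certain constant ratio takes time $2^{k^\delta}$ for some unspecified $\delta>0$. For $1<p<2$ they proved such a bound for every constant ratio, assuming also the Small Set Expansion Hypothesis. Their instances have $k=d-1$, so they say nothing about the dependence on $\varepsilon$ at fixed rank. These results leave room for a $2^{O(k)}\mathrm{poly}(n/\varepsilon)$ time scheme for every $1<p<\infty$. We therefore ask: *which polynomial in $k$ and $1/\varepsilon$ must appear in the exponent?*

### 1.1 Our Results

We answer this question for $p>2$, up to logarithmic factors and under ETH. Throughout, $p>1$ is a fixed rational number and constants may depend on it. We write $\tilde O(f)$ for $f\cdot\mathrm{polylog} f$.

**Definition 1 (Entrywise $\ell_p$-Rank-$k$ Approximation).** The input is an $n\times d$ matrix $A$, $n \geq d$, whose entries are integers of magnitude $\mathrm{poly}(n)$. Let $\mathrm{OPT}_k(A)=\min_{\operatorname{rank}L\le k}\|A-L\|_p^p$. A $(1+\varepsilon)$-approximation is a matrix $L$ of rank at most $k$ with $\|A-L\|_p^p\le(1+\varepsilon)\mathrm{OPT}_k(A)$.

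Put
$$E=E_p(k,\varepsilon)=\begin{cases}k^{p/2+1}/\varepsilon^{p-1}&\text{if }p>2,\\ k^2/\varepsilon&\text{if }1<p<2.\end{cases}$$

#### 1.1.1 Algorithms

Our benchmark is the guessing method of [BBB+19], run with the weak coresets of Woodruff and Yasuda [WY24]. The substance of the next theorem is in those two papers, and we only supply the short deduction.

**Theorem 1 (Guessing a coreset).** *For $p>1$, $p\ne2$ and $\varepsilon\in(0,1/2)$, a $(1+\varepsilon)$-approximation can be computed deterministically in time $n^{\tilde O(E)}$.*

#### 1.1.2 Hardness

Our main result is that for $p>2$ no method has a substantially smaller exponent, however $k$ and $\varepsilon$ are related. A *parameter curve* is a sequence $(k_t,\varepsilon_t)_{t\ge1}$, computable in time $\mathrm{poly}(t)$, with $E_p(k_t,\varepsilon_t)=\Theta(t)$.

**Theorem 2 (Hardness for $p>2$).** *Fix $p>2$ and assume ETH. There are constants $\varepsilon_0,\delta,c>0$ such that, on any parameter curve with $\varepsilon_t\le\varepsilon_0$, no algorithm computes a $(1+\varepsilon)$-approximation in time*
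$$n^{O(E/\log^cE)},\qquad E=k^{p/2+1}/\varepsilon^{p-1}.$$
*This remains true if the output may have rank $(1+\delta)k$.*

In particular, time $2^{O(E/\log^c E)}\mathrm{poly}(n)$ is impossible. For $p=4$, the optimal exponent is $(k/\varepsilon)^3$ up to logarithmic factors. At fixed small $\varepsilon$ the degree in $k$ is $p/2+1$, and at rank one the degree in $1/\varepsilon$ is $p-1$. So a PTAS cannot cover all finite $p$ with an exponent of bounded degree.

For $1<p<2$ we prove a bound at fixed rank.

**Theorem 3 (Hardness for $1<p<2$).** *Fix $p\in(1,2)$, an integer $k\ge1$ and $0<a<2/(p+1)$. Assuming ETH, no algorithm computes a $(1+\varepsilon)$-approximation for all $\varepsilon\in(0,1/2)$ in time $n^{O(\varepsilon^{-a})}$.*

The degree $2/(p+1)$ tends to the degree 1 of Theorem 1 as $p\to1$. We do not close this gap, and we do not determine the dependence on $k$ in this range.

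All our reductions are deterministic. The lower bounds extend to randomized algorithms under randomized ETH.

#### Related Work

For $p=1$, Gillis and Vavasis [GV18] proved NP-hardness at rank one, and Song, Woodruff and Zhong [SWZ17] obtained an ETH lower bound that is almost exponential in $1/\varepsilon$. Mahankali and Woodruff [MW21] extended the $2^{k^\delta}$ bound for $1<p<2$ to algorithms with a small additive error. The bounds of [BBB+19] apply to larger approximation ratios than ours do.

Woodruff and Yasuda [WY24] showed that their coreset size for multiple regression, about $k^{p/2}/\varepsilon^{p-1}$ rows, is nearly optimal. That is a statement about row sampling. Theorem 2 applies to all algorithms, and it shows that the further factor $k$, which comes from guessing each sampled row, is also needed.

### 1.2 Our Techniques

For Theorem 2 we must store about $mk$ Boolean variables in an $m\times k$ factor $X$, where $m\approx k^{p/2}/\varepsilon^{p-1}$, and check them at a relative cost of $\varepsilon$.

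*A PCP on a grid.* The extra rows and columns of a rank-$k$ matrix can compute linear combinations of the rows or of the columns of $X$. We therefore need a constant-gap PCP in which each test lies inside one row or one column, all rows share one sparse query pattern, and so do all columns. We build one of quasi-linear size for every aspect ratio. The notion is close to the rectangular PCPs of Bhangale, Harsha, Paradise and Tal [BHPT20]. The construction uses routing on a de Bruijn graph [PS94], and the idea of running one proximity tester on all coordinates in parallel, which we take from Guruswami, Lin, Ren, Sun and Wu [GLR+24].

*The matrix.* Leaving out the rows and columns that compute the tests, the intended solution is
$$\begin{pmatrix}\lambda I&X^T\\X&XX^T/\lambda\end{pmatrix}.$$
The input has $O(m)$ entries of size about $\lambda^{1/(p-1)}$ in the lower right block. To first order they give a reward proportional to $\|X\|_F^2$. Against the cost $\|X\|_p^p$, this makes $\pm1$ the best values for every entry of $X$. The preference of $\ell_p$ objectives for sign vectors is familiar from the hardness of operator norms [HO10].

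If the rows of $X$ are nearly orthogonal, the other entries of that block cost $m^2k^{p/2}/\lambda^p$. This is small compared with the gap $mk$ once $\lambda^p$ is a large multiple of $mk^{p/2-1}$. The total cost is then about $m\lambda^{p/(p-1)}$, so the relative gap is $(k^{p/2}/m)^{1/(p-1)}$, as required.

*Soundness.* A general rank-$k$ matrix need not resemble the intended one. We split the cost into a quadratic function and nonnegative entrywise remainders. The Eckart–Young theorem, applied after a rescaling, controls the quadratic part for all low rank matrices at once.

*The range $1<p<2$.* Here $|t|^p$ grows too slowly to favor sign vectors. We average shifts of $|t|^p$ to get a loss that behaves like $t^2+|t|^q$ near zero, for any $q\in(p+1,3)$, and let the second term do this work.

**Paper Outline:** Section 2 collects tools. Section 3 proves Theorem 1. Section 4 constructs the PCP, and Section 5 proves Theorems 2 and 3.

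## 2 Preliminaries

Norms $\|\cdot\|_p$ of matrices are entrywise, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. A *sign* vector or matrix has entries $\pm1$, and we also represent bits by $\pm1$. By the sparsification lemma [IPZ01], ETH implies that 3SAT with $N$ clauses has no $2^{o(N)}$ time algorithm. We always take $N$ sufficiently large.

**Fact 1 (Weak coresets [WY24, Theorem 1.5]).** *Let $p>1$, $p\neq2$, $U\in\mathbb R^{n\times k}$ and $A\in\mathbb R^{n\times d}$. There are a set $I$ of $\tilde O(E/k)$ rows and weights $w_i\in[1,10n]$ with the following property. Every $(1+\varepsilon)$-approximate minimizer $V$ of $\sum_{i\in I}w_i\|U_{i,:}V-A_{i,:}\|_p^p$ is a $(1+O(\varepsilon))$-approximate minimizer of $\|UV-A\|_p^p$.*

In [WY24] the weights are inverse sampling probabilities. The bound $10n$ holds because, with probability at least $0.9$, no row of probability below $1/(10n)$ is sampled.

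**Fact 2 (Short assignment testers [BS08, Din07]; see also [Mie09]).** *For every $\beta>0$ there are $\gamma>0$ and a polynomial time algorithm that maps a circuit of size $s$ to a 3CNF with $\tilde O(s)$ clauses, over the inputs of the circuit and auxiliary variables, such that:*

1. *every accepted input extends to a satisfying assignment;*
2. *if an input is not within relative distance $\beta$ of an accepted input, then each of its extensions violates at least a $\gamma$ fraction of the clauses.*

We need three scalar estimates. For $p>2$ and $h>0$ define
$$\sigma_h(t)=\tfrac14|t-a|^p+\tfrac12|t|^p+\tfrac14|t+a|^p,\qquad\text{where } a>0 \text{ and }\tfrac{p(p-1)}4a^{p-2}=h.$$

**Lemma 1.** *Let $p>2$ and $t\in\mathbb R$.*

1. $|t|^p-1-\frac p2(t^2-1)\ge(\frac p2-1)(|t|-1)^2$.
2. *We have $\sigma_h(t)=\sigma_h(0)+ht^2+r_h(t)$ with $r_h\ge0$. For fixed $h$, $r_h(t)=o(t^2)$ as $t\to0$.*
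3. *For $b\in\mathbb R$, the function $w(t)=|t-b|^p-|b|^p+p\,b|b|^{p-2}t$ satisfies $2^{2-p}|t|^p\le w(t)\le O(|b|^{p-2}t^2+|t|^p)$.*

*Proof.* (1) For $t>0$ the inequality rearranges to $t^{p-1}\ge1+(p-1)(t-1)$, which is Bernoulli's inequality. Both sides are even and continuous.

(2) The function $\sigma_h$ is even and $C^2$, with $\sigma_h''(0)=2h$. It suffices to show $\sigma_h''\ge2h$, that is,
$$|t-a|^{p-2}+2|t|^{p-2}+|t+a|^{p-2}\ge2a^{p-2}.$$
For $p\ge3$ this follows from convexity. For $p<3$, subadditivity gives $|t\pm a|^{p-2}+|t|^{p-2}\ge a^{p-2}$, and we add the two inequalities.

(3) Let $J(x)=x|x|^{p-2}$, so that $w'(t)=p(J(t-b)-J(-b))$. Among intervals of length $|t|$, the increase of $J$ is smallest on the one centered at 0, where it equals $2^{2-p}|t|^{p-1}$. Integration gives the lower bound. The upper bound is Taylor's theorem. ∎

A *mixed instance* of size $B$ is an objective
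$$F(L)=\sum_e\mathbb E|L_e-\xi_e|^p,$$
where $e$ ranges over the positions of a matrix with at most $B$ rows and columns, and each $\xi_e$ is a random variable in $[-B,B]$. We require the $\xi_e$ to be explicit: for a power of two $Q$, one can list in time $\mathrm{poly}(BQ)$ a multiset of $Q$ multiples of $1/Q$ whose uniform distribution is within Wasserstein distance $O(B/Q)$ of $\xi_e$. Approximate quantiles do this for all the distributions we use.

The next lemma turns a mixed instance into an ordinary one. It extends the replacement of entries by Hadamard blocks used in [GV18, DHJ+15].

**Lemma 2.** *Let $p>1$. Given a mixed instance $F$ of size $B$ and $\zeta\in(0,1)$, one can compute in time $\mathrm{poly}(B/\zeta)$ a matrix $A$ as in Definition 1 and a number $\Lambda>0$ such that, for all $r\le B$,*
$$\Big|\mathrm{OPT}_r(A)/\Lambda-\min_{\operatorname{rank}L\le r}F(L)\Big|\le\zeta .$$

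*Proof.* Any $L$ with $F(L)\le F(0)$ has entries of size $\mathrm{poly}(B)$. So, at an error of $\zeta/2$, we may take each $\xi_e$ to be uniform on a list $(\xi_{e,z})_{z\in\mathbb F_Q}$ of multiples of $1/Q$, where $Q=\mathrm{poly}(B/\zeta)$ is a power of two.

Let $M=Q^h$. Form $A'$ by replacing position $e$ with the $M\times M$ block $(\xi_{e,\langle x,y\rangle})_{x,y\in\mathbb F_Q^h}$. Let $I_z$ be the indicator matrix of $\langle x,y\rangle=z$, and let $\mathbf 1$ be the all-ones matrix. Then
$$I_z-\mathbf 1/Q=\frac1Q\sum_{\chi\ne1}\chi(z)H_\chi ,$$
where $\chi$ runs over the nontrivial additive characters of $\mathbb F_Q$, and $H_\chi=(\chi(\langle x,y\rangle))_{x,y}$ is a Hadamard matrix.

Write $\|\cdot\|_{L_p}$ for the norm with averages in place of sums, and put $\alpha=\min(1/2,1-1/p)$. We have
$$M^{-2}|u^TH_\chi v|\le M^{-\alpha}\|u\|_{L_p}\|v\|_{L_p}.$$
This is clear for $p=1$ and for $p\ge2$, and follows by interpolation in between. Expanding the columns of a matrix $T$ in an Auerbach basis of its column space writes $T$ as a sum of $\operatorname{rank}T$ rank-one matrices, each of norm at most $\|T\|_{L_p}$. Hence
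$$M^{-2}|\langle I_z-\mathbf 1/Q,\,T\rangle|\le M^{-\alpha}\operatorname{rank}(T)\,\|T\|_{L_p}.\tag{1}$$

Let $L$ minimize $F$ at rank $r$, and replace each of its entries by a constant block. By (1), the resulting matrix shows that $M^{-2}\mathrm{OPT}_r(A')\le F(L)+\mathrm{poly}(BQ)M^{-\alpha}$.

Conversely, take an optimal approximation of $A'$. Comparison with the zero matrix shows that its blocks $T_e$ satisfy $\|T_e\|_{L_p}\le\mathrm{poly}(B)$. Their means $L_e$ form a matrix $L$ of rank at most $r$. For $f(t)=|t-\xi_{e,z}|^p$, convexity gives the entrywise bound
$$f(T_e)\ge f(L_e)\mathbf 1+f'(L_e)(T_e-L_e\mathbf 1).$$
The right side has rank at most $r+1$, mean $f(L_e)$, and norm $\mathrm{poly}(B)$. Take the inner product with $I_z$, apply (1), and sum over $e$ and $z$. This gives $M^{-2}\mathrm{OPT}_r(A')\ge F(L)-\mathrm{poly}(BQ)M^{-\alpha}$.

Finally, let $M$ be a large enough polynomial in $BQ/\zeta$, and set $A=QA'$ and $\Lambda=Q^pM^2$. ∎

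## 3 The Approximation Algorithm

We prove Theorem 1, which gives a $(1+\varepsilon)$-approximation in time $n^{\tilde O(E)}$.

*Proof of Theorem 1.* We may assume $\operatorname{rank}A>k$. Let $L^*$ be optimal and let $\Delta=\|A-L^*\|_p$. By trying all smaller ranks, we may assume $\operatorname{rank}L^*=k$. The $\ell_p$ and Frobenius norms differ by a factor of at most $n$, so the singular values of $A$ give a number $\Delta_0$ with $\Delta_0\le\Delta\le O(n^2)\Delta_0$.

Let $J$ be a set of $k$ columns of $L^*$ of maximum volume. By Cramer's rule, $L^*=L^*_{:,J}V^*$ with all entries of $V^*$ in $[-1,1]$. Round the entries of $L^*_{:,J}-A_{:,J}$ to multiples of $\varepsilon\Delta_0/n^3$, and add $A_{:,J}$ back to obtain $U$. Then $\|UV^*-A\|_p\le(1+\varepsilon)\Delta$. Given $J$, each entry of $U$ has $\mathrm{poly}(n/\varepsilon)$ possible values.

Apply Fact 1 to $U$. Guess $J$, the set $I$, the weights up to a factor $1+\varepsilon/4$, and the rows of $U$ in $I$. There are $(n/\varepsilon)^{\tilde O(E)}=n^{\tilde O(E)}$ guesses. For each, solve the weighted regression problem for $V$ within a factor $1+\varepsilon/4$. Then solve $\min_{U'}\|U'V-A\|_p^p$ within a factor $1+\varepsilon$. Both problems are convex. The correct guess gives cost $(1+O(\varepsilon))\mathrm{OPT}_k(A)$. Return the best solution found, and rescale $\varepsilon$. ∎

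## 4 A PCP on a Grid

A *system of degree $D$* is a set of equations $\sum_{i\in S}\pm x_i=b$ with distinct nonempty supports $S$ of size at most $D$ and integers $|b|\le D$, in which each variable occurs at most $D$ times.

**Definition 2 (Grid system).** An $m\times k$ *grid system* of degree $D$ consists of a system of degree $D$ in the entries of an $m\times k$ matrix, a family $\mathcal R$ of subsets of $[m]$, and a family $\mathcal C$ of subsets of $[k]$. In each family, the sets have size at most $D$ and each index lies in at most $D$ sets. Every equation is either *vertical*, with support $S\times\{j\}$ for some $S\in\mathcal R$, or *horizontal*, with support $\{i\}\times S$ for some $S\in\mathcal C$.

**Theorem 4 (Grid PCP).** *There are constants $D,\gamma,c_0>0$ with the following property. Given a 3CNF with $N$ clauses and integers $m\ge k\ge1$ with $mk\ge N\log^{c_0}N$, one can compute in time $\mathrm{poly}(m)$ an $m\times k$ grid system of degree $D$ such that:*

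- *Yes case: if the formula is satisfiable, some sign matrix satisfies all equations.*
- *No case: otherwise, every sign matrix violates at least $\gamma mk$ equations.*

We first put Fact 2 into a form that can be applied twice.

**Lemma 3.** *There is a constant $\beta_0>0$ such that, for all fixed $r\in\mathbb N$ and $\beta>0$, there are $D,\gamma>0$ with the following property. For each $s$ there is a polynomial time computable code $\mathrm{Enc}:\{\pm1\}^s\to\{\pm1\}^\ell$ of relative distance at least $\beta_0$, with $\ell=\tilde O(s)$. From a circuit $f$ with at most $s$ gates on $r$ strings of length $s$, one can compute in polynomial time a system of degree $D$ in $y_1,\dots,y_r,z\in\{\pm1\}^\ell$ such that:*

1. *if $f$ accepts $(x_1,\dots,x_r)$, then $(\mathrm{Enc}(x_1),\dots,\mathrm{Enc}(x_r),z)$ satisfies the system for some $z$;*
2. *if $(y_1,\dots,y_r,z)$ violates at most $\gamma\ell$ equations, then $f$ accepts some $(x_1,\dots,x_r)$ with every $y_t$ within relative distance $\beta$ of $\mathrm{Enc}(x_t)$.*

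*Proof.* Take a systematic code of length $\ell_0=O(s)$ and relative distance $\beta_0$ that has a linear size encoding circuit [Spi96]. A circuit of size $O(s)$ checks that $r$ words are codewords and that $f$ accepts their messages. Apply Fact 2 to it with proximity $\beta/(2r)$.

Let $M=\tilde O(s)$ be a multiple of $\ell_0$ that bounds the number of clauses for every $f$. Repeat the list of clauses until its length is between $M$ and $2M$. Set $\ell=10M$, and let $\mathrm{Enc}$ be the code repeated $\ell/\ell_0$ times.

We now use expander replacement [PY91]. Give each variable of the 3CNF a cloud, containing one new variable for each occurrence. For an input variable, the cloud also contains the corresponding $\ell/\ell_0$ positions of $y_t$. Impose equalities along the edges of a bounded degree expander on each cloud. Replace a clause whose literals, over the new variables, are $a,b,c$ by the equation
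$$a+b+c+u+u'=1,$$
with fresh $u,u'$. It is solvable exactly when some literal equals $+1$. The at most $10M$ new variables make up $z$. Property 1 is immediate.

Suppose at most $\gamma\ell$ equations fail. By expansion, $O(\gamma\ell)$ variables differ from the majority value of their cloud. So the majority assignment violates an $O(\gamma)$ fraction of the clauses. For small $\gamma$, Fact 2 puts its input part within relative distance $\beta/(2r)$ of an accepted tuple of codewords. Each $y_t$ is then within $\beta/2+O(\gamma)\le\beta$ of the corresponding $\mathrm{Enc}(x_t)$. ∎

When we apply the lemma to strings shorter than $s$, we pad them and let the circuit ignore the padding.

*Proof of Theorem 4.* We may assume that each variable of the formula occurs $O(1)$ times. Let $K$ be a power of two with $2\le K\le\sqrt N$, to be chosen in Step 4.

**Step 1: distributing the formula.** Spread the variables and clauses evenly over the $K$ vertices of the binary de Bruijn graph. Each occurrence of a variable is a demand to send one bit from the vertex of the variable to the vertex of the clause.

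Greedily color the demands with $O(N/K)$ colors so that demands with a common source, or a common target, get different colors. Route a demand of color $i$ through the intermediate vertex $i\bmod K$, as in two-phase routing [VB81]. Each of its two legs follows the unique walk of length $\log_2K$ between its endpoints. Since $K^2\le N$, each ordered pair of vertices is a leg $O(N/K^2)$ times. The $K^2$ walks together traverse each arc $O(K\log K)$ times. So each arc carries $\tilde O(N/K)$ bits.

Give each vertex six strings: one for its variables, four for the bits on its two incoming and two outgoing arcs, and one for a description of its local check. The local check says that the bits are sent and forwarded correctly and that the clauses at the vertex hold. Using a universal circuit [Val76], we get a single circuit $f$ with $\tilde O(N/K)$ gates such that the formula is satisfiable if and only if the strings can be chosen so that:

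- (a) $f$ accepts the six strings of every vertex;
- (b) the strings at the two ends of each arc are equal;
- (c) the sixth string of each vertex has its prescribed value.

**Step 2: encoding the columns.** Apply Lemma 3 to $f$ with $r=6$ and $\beta=\beta_0/4$. This gives a system $\mathcal S$ in $7\ell$ variables, where $\ell=\tilde O(N/K)$, and a constant $\gamma_1$.

Consider a $7\ell\times K$ sign matrix whose column $j$ is an assignment to $\mathcal S$ for vertex $j$. We regard its *rows* as the variables of a constraint satisfaction problem $\Psi$ over the alphabet $\{\pm1\}^K$. The constraints are:

- (a′) for each equation of $\mathcal S$, that it holds in all $K$ columns;
- (b′) for each $i\in[\ell]$, that on every arc the encoded strings at the two ends agree in position $i$;
- (c′) for each $i\in[\ell]$, that position $i$ of the encoded sixth string is correct in all columns.

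There are $m_0=\Theta(\ell)$ constraints. Each involves $O(1)$ rows, and each row is in $O(1)$ constraints. Types (a′) and (b′) use only $O(1)$ different predicates, each computed by $O(K)$ gates.

If the formula is satisfiable, so is $\Psi$. Conversely, suppose an assignment violates fewer than $\min(\gamma_1,\beta_0/4)\ell$ constraints. Then *every* column decodes, by Lemma 3, to strings satisfying (a). Two codewords that should be equal by (b) or (c) are at relative distance less than $\beta_0$, so they are equal. Hence the formula is satisfiable. In the No case, therefore, every assignment violates $\Omega(m_0)$ constraints.

**Step 3: encoding the rows.** Color the variables of $\Psi$ with $r=O(1)$ colors so that variables in a common constraint get different colors. Use Lemma 3 with this $r$, with $s=O(K)$, and with $\beta=\beta_0/4$. Let $\ell'=\tilde O(K)$ be the code length and $\gamma_2$ the constant it gives.

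The grid has one row for each constraint of $\Psi$, and $k_0=(r+1)\ell'$ columns in $r+1$ blocks. For $t\le r$, block $t$ of a row is meant to encode that constraint's variable of color $t$, if it has one. We impose three kinds of equations.

- On a row of type (a′) or (b′), impose the system of Lemma 3 for its predicate, with the last block as $z$.
- On a row of type (c′), fix the relevant block, entry by entry, to the encoding of the prescribed value.
- If two constraints share a variable of color $t$, equate their rows, entry by entry, on block $t$.

The first two kinds are horizontal. Only $O(1)$ different systems occur in the first kind, so their supports and the singletons form a family $\mathcal C$ of bounded degree. The third kind is vertical, and its pairs of rows form a family $\mathcal R$ of bounded degree. The Yes case is clear.

Call a row *good* if it meets fewer than $\min(\gamma_2,\beta_0/4)\ell'$ violated equations. A good row decodes to values that satisfy its constraint. Two good rows decode a shared variable to the same value, by the distance of the code. So one assignment to $\Psi$ satisfies the constraints of all good rows. In the No case, $\Omega(m_0)$ rows are not good. Each equation meets at most two rows, so $\Omega(m_0k_0)$ equations fail.

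**Step 4: fitting the dimensions.** For a large enough constant $c_1$ we have $m_0\le(N/K)\log^{c_1}N$ and $k_0\le K\log^{c_1}N$. Set $c_0=2c_1+2$.

If $k\ge2\log^{c_1}N$, let $K$ be the largest power of two not exceeding $\min(\sqrt N,\,k/\log^{c_1}N)$. Then $k_0\le k$. Also $m_0\le m$, because $m\ge\sqrt{mk}\ge\sqrt N\log^{c_1+1}N$ and $m\ge(N/k)\log^{c_0}N$.

If $k<2\log^{c_1}N$, skip Steps 1–3 and apply Lemma 3 to the formula itself. This gives a grid system with a constant gap, with $k_0=1$ and $m_0\le N\log^{c_1}N\le m$.

In both cases, tile the $m\times k$ grid with $\lfloor m/m_0\rfloor\times\lfloor k/k_0\rfloor$ copies of the system. They cover at least a quarter of the entries, and the degree does not change. ∎

## 5 Hardness

### 5.1 The Case $p>2$

We prove Theorem 2: under ETH, time $n^{O(E/\log^cE)}$ is impossible for $\varepsilon\le\varepsilon_0$, where $E=k^{p/2+1}/\varepsilon^{p-1}$.

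Start from an $m\times k$ grid system given by Theorem 4, with $m\ge k^{p/2}$. We will choose small constants $\omega,\eta,\delta\in(0,1)$, in this order. Constants in $O(\cdot)$ depend only on $p$ and $D$ unless a subscript says otherwise.

**Making the rows nearly orthogonal.** Call a sign matrix $X$ *spread* if
$$\|XX^T\|_p^p\le C_p\,m^2k^{p/2},\tag{2}$$
for a suitable constant $C_p$. Let $\Sigma$ be an $m\times k$ matrix of $4\lceil p\rceil$-wise independent uniform signs, drawn from a sample space of size $\mathrm{poly}(m)$.

For any sign matrix $X$, consider the entrywise product $X\circ\Sigma$. The inner product of two distinct rows is a sum of $k$ signs that are $2\lceil p\rceil$-wise independent, so its $p$-th absolute moment is $O(k^{p/2})$. The diagonal contributes $mk^p\le m^2k^{p/2}$. Hence $X\circ\Sigma$ is spread for some $\Sigma$ in the sample space.

Substituting $X\circ\Sigma$ for $X$ only changes the signs in the equations. We run the reduction below once for each $\Sigma$. In the Yes case, one of the resulting systems has a spread solution. In the No case, all of them are No instances.

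**Reduction.** Let $R$ be the matrix whose rows are, for each $S\in\mathcal R$, all vectors in $\{0,\pm1\}^m$ with support $S$. Then $R^TR$ is diagonal. Append standard basis vectors as rows until $R^TR=\Delta I$, where $\Delta=D2^D$. The matrix $R$ has $O(m)$ rows, and $O(1)$ nonzero entries in each row and column. Define $C$ from $\mathcal C$ in the same way.

Assume $\rho:=1+\omega^2\Delta\le2$, and put
$$\hat R=\begin{pmatrix}I\\\omega R\end{pmatrix},\qquad\hat C=\begin{pmatrix}I\\\omega C\end{pmatrix},\qquad P=\frac{\hat R\hat R^T}\rho,\qquad\Pi=\frac{\hat C\hat C^T}\rho .$$
Then $P$ and $\Pi$ are orthogonal projections of ranks $m$ and $k$, and $P$ has $O(m)$ nonzero entries. For $X\in\mathbb R^{m\times k}$ let
$$\hat X=\hat RX\hat C^T=\begin{pmatrix}X&\omega XC^T\\\omega RX&\omega^2RXC^T\end{pmatrix}.$$
We have $\|\hat X\|_F=\rho\|X\|_F$ and $P\hat X\Pi=\hat X$.

An equation of the grid system with right side $b$ says that one entry of $\omega RX$ or $\omega XC^T$ equals $\omega b$. Call that position $e$ *pinned*, with target $b_e=\omega b$. Positions in the upper left block are *sign* positions, and the remaining ones are *free*.

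Set
$$\kappa=\frac p2,\qquad\tau=\Big(\frac{\eta k}m\Big)^{1/p},\qquad\lambda=\frac{\sqrt k}\tau,\qquad\mu=\kappa\Big(\frac2\tau\Big)^{p-2},$$
and
$$\nu=k\lambda^{-p/(p-1)}=\Big(\frac{\eta k^{p/2}}m\Big)^{1/(p-1)}\le\eta^{1/(p-1)}.$$
We define a mixed instance $F$ on matrices
$$L=\begin{pmatrix}Z&Y'^{\,T}\\Y&W\end{pmatrix},$$
where $Z$ has the shape of $\Pi$, $W$ has the shape of $P$, and $Y,Y'$ have the shape of $\hat X$. For a position $e$ of $W$, define $a_e$ by $a_e|a_e|^{p-2}=\lambda P_e$.

The table gives the loss of an entry with value $t$. Each loss is the sum of a constant, the listed main part, and the listed remainder.

| Position $e$ | Loss | Main part | Remainder $w_e(t)$ |
|---|---|---|---|
| in $Z$ | $\sigma_{\kappa\mu}(t-\lambda\Pi_e)$ | $\kappa\mu(t-\lambda\Pi_e)^2$ | $r_{\kappa\mu}(t-\lambda\Pi_e)$ |
| sign, in $Y$ or $Y'$ | $\lvert t\rvert^p$ | $\kappa t^2$ | $\lvert t\rvert^p-1-\kappa(t^2-1)$ |
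| pinned, in $Y$ or $Y'$ | $\sigma_{2\kappa}(t-b_e/2)$ | $\kappa t^2$ | $\kappa(t-b_e)^2+r_{2\kappa}(t-b_e/2)$ |
| free, in $Y$ or $Y'$ | $\sigma_\kappa(t)$ | $\kappa t^2$ | $r_\kappa(t)$ |
| in $W$ | $\lvert t-a_e\rvert^p$ | $-2\kappa\lambda P_e\,t$ | $\lvert t-a_e\rvert^p-\lvert a_e\rvert^p+p\lambda P_e\,t$ |

By Lemma 1 all remainders are nonnegative. Summing over the positions gives
$$F(L)=F_0+\kappa\,G(L)+\sum_ew_e(L_e),\tag{3}$$
where $F_0$ is the sum of the constants and
$$G(L)=\mu\|Z-\lambda\Pi\|_F^2+\|Y\|_F^2+\|Y'\|_F^2-2\lambda\langle P,W\rangle .$$

The constants from $Z$ add up to $O(k^2\tau^{-p})=O(mk/\eta)$. Those from $Y$ and $Y'$ add up to $O(mk)$ in absolute value. Those from $W$ add up to $O(m\lambda^{p/(p-1)})=O(mk/\nu)$. Therefore
$$|F_0|=O_\eta\big(mk\,(m/k^{p/2})^{1/(p-1)}\big).\tag{4}$$

**Completeness.**

**Lemma 4.** *If the grid system has a spread solution, then some $L$ of rank at most $k$ satisfies*
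$$F(L)\le F_0+\big(o(\omega^2)+O(\eta^{1/(p-1)})\big)mk .$$
*Here $o(\omega^2)$ refers to $\omega\to0$ and depends only on $\omega$, $p$ and $D$.*

*Proof.* Let $X$ be the solution, and take
$$L=\frac1\lambda\begin{pmatrix}\lambda I\\\hat X\end{pmatrix}\Pi\begin{pmatrix}\lambda I\\\hat X\end{pmatrix}^T=\begin{pmatrix}\lambda\Pi&\hat X^T\\\hat X&\hat X\hat X^T/\lambda\end{pmatrix}.$$
Its rank is at most $k$, and $G(L)=2\|\hat X\|_F^2-2\langle P,\hat X\hat X^T\rangle=0$.

The remainders vanish on $Z$ and at the sign positions. The $O(mk)$ pinned and free entries have size $O(\omega)$, and the pinned ones equal their targets. By Lemma 1(2), each has remainder $o(\omega^2)$.

It remains to treat $W=\rho\hat RXX^T\hat R^T/\lambda$. The rows and columns of $\hat R$ have $\ell_1$ norm $O(1)$. So the entries of $W$ are $O(k/\lambda)$, and (2) gives
$$\|W\|_p^p=O(m^2k^{p/2}/\lambda^p)=O(m^2\tau^p)=O(\eta mk).$$
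Only $O(m)$ of the $a_e$ are nonzero, and $|a_e|\le\lambda^{1/(p-1)}$. Hence
$$\sum_e|a_e|^{p-2}W_e^2=O\big(m\,\lambda^{(p-2)/(p-1)}k^2/\lambda^2\big)=O(\nu mk).$$
Lemma 1(3) and (3) complete the proof. ∎

**Soundness.** The rank constraint enters only through the next inequality.

**Lemma 5.** *If $\operatorname{rank}L\le(1+\delta)k$, then*
$$G(L)+\mu^{-1}\|W\|_F^2\ \ge\ \|Y-PY\Pi\|_F^2-\delta k\mu\lambda^2 .$$

*Proof.* Let
$$L_1=\begin{pmatrix}\mu^{1/2}Z&Y'^{\,T}\\Y&\mu^{-1/2}W\end{pmatrix},\qquad T=\begin{pmatrix}\Pi&0\\0&P\end{pmatrix},\qquad s=\mu^{1/2}\lambda .$$
The matrix $L_1$ is $L$ multiplied on both sides by $\mathrm{diag}(\mu^{1/4}I,\mu^{-1/4}I)$, so it has the same rank as $L$. Expanding the square and using $\|P\|_F^2=m$ gives
$$\|L_1-sT\|_F^2=G(L)+\mu^{-1}\|W\|_F^2+s^2m .$$
Since $T$ is an orthogonal projection, we also have
$$\|L_1-sT\|_F^2=\|L_1-TL_1T\|_F^2+\|TL_1T-sT\|_F^2 .$$
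The first term on the right is at least $\|Y-PY\Pi\|_F^2$, from its lower left block. The matrix $sT$ has $k+m$ singular values equal to $s$, and $TL_1T$ has rank at most $(1+\delta)k$. By the Eckart–Young theorem, the second term is at least $s^2(m-\delta k)$. Comparing the two expressions proves the lemma. ∎

Put $g=(\kappa-1)\gamma\omega^2/36$, with $\gamma$ from Theorem 4.

**Lemma 6.** *In the No case, every $L$ of rank at most $(1+\delta)k$ satisfies*
$$F(L)\ge F_0+\big(g-O(\eta+\delta/\eta)\big)mk .$$

*Proof.* For a position of $W$, Lemma 1(3) gives
$$\frac\kappa\mu t^2=2^{2-p}\tau^{p-2}t^2\le2^{2-p}(|t|^p+\tau^p)\le w_e(t)+\tau^p .$$
So the remainders on $W$ add up to at least $\kappa\mu^{-1}\|W\|_F^2-O(\eta mk)$. Also $\mu\lambda^2=O(m/\eta)$. Combining (3), Lemma 5 and Lemma 1(1), we obtain
$$F(L)-F_0\ge(\kappa-1)\,\Xi-O(\eta+\delta/\eta)mk,$$
where
$$\Xi=\|Y-PY\Pi\|_F^2+\sum_{e\text{ sign}}(|Y_e|-1)^2+\sum_{e\text{ pinned}}(Y_e-b_e)^2 .$$

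Write $PY\Pi=\hat X_1$ for a real $m\times k$ matrix $X_1$. Let $X$ be a sign matrix nearest to the upper left block of $Y$. That block is within Frobenius distance $\sqrt\Xi$ of both $X_1$ and $X$. Thus
$$\|\hat X-Y\|_F\le\rho\|X-X_1\|_F+\|\hat X_1-Y\|_F\le5\sqrt\Xi .$$
It follows that $\sum_{e\text{ pinned}}(\hat X_e-b_e)^2\le36\,\Xi$. Each equation violated by $X$ contributes at least $\omega^2$ to this sum. Hence $\Xi\ge\gamma\omega^2mk/36$. ∎

*Proof of Theorem 2.* Choose $\omega$ so that the $o(\omega^2)$ term of Lemma 4 is at most $g/8$. Next choose $\eta$, and then $\delta$, small enough that Lemmas 4 and 6 give the following.

- If there is a spread solution, some matrix of rank at most $k$ has $F\le F_0+\frac14gmk$.
- In the No case, every matrix of rank at most $(1+\delta)k$ has $F\ge F_0+\frac34gmk$.

The mixed instance has size $\mathrm{poly}(m)$. Apply Lemma 2 with $\zeta=\min(g/8,1/2)$. We get a matrix $A$ for which, in the two cases respectively,
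$$\mathrm{OPT}_k(A)\le\Lambda\big(F_0+\tfrac38gmk\big),\qquad\mathrm{OPT}_{\lfloor(1+\delta)k\rfloor}(A)\ge\Lambda\big(F_0+\tfrac58gmk\big).$$

Given $k$ and $\varepsilon\le\varepsilon_0$, take $m=\lceil k^{p/2}(\varepsilon_0/\varepsilon)^{p-1}\rceil$. Then $m\ge k^{p/2}\ge k$ and $mk=\Theta_{\varepsilon_0}(E)$. By (4), $\varepsilon(|F_0|+gmk)=O_\eta(\varepsilon_0mk)$. Choose $\varepsilon_0$ so that this is at most $gmk/8$. A $(1+\varepsilon)$-approximation then costs at most $\Lambda(F_0+gmk/2)$ in the first case. It therefore distinguishes the two cases, even if its rank is $(1+\delta)k$.

Given a formula with $N$ clauses, pick a point on the parameter curve with $E=\Theta(N\log^{c_0}N)$ and $mk\ge N\log^{c_0}N$. The reduction produces $\mathrm{poly}(N)$ matrices, one for each $\Sigma$, each with $n=\mathrm{poly}(N)$. For $c=c_0+2$, an algorithm with running time $n^{O(E/\log^cE)}$ would decide the formula in time $2^{O(N/\log N)}$. This contradicts ETH. ∎

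### 5.2 The Case $1<p<2$

We prove Theorem 3: under ETH and at fixed rank, time $n^{O(\varepsilon^{-a})}$ is impossible for $a<2/(p+1)$. Fix rationals $q\in(p+1,3)$ and $\theta>0$ with
$$aq(1/2+\theta)<1 .\tag{5}$$

**Lemma 7.** *There are constants $b_0,b_2,b_q>0$ and explicit random variables $\xi_\beta\in[-1,1]$, for $|\beta|\le1$, such that*
$$\phi_\beta(t):=\mathbb E|t-\xi_\beta|^p=b_0-\tfrac p2\beta t+b_2t^2+b_q|t|^q+O(|t|^3)$$
*for $|t|\le1/2$, uniformly in $\beta$.*

*Proof.* Let $\alpha=q-p-1\in(0,2-p)$. With probability $1/2$, draw $\xi_\beta$ from the density proportional to $|y|^\alpha$ on $[-1,1]$. With probability $(1\pm\beta)/4$, set $\xi_\beta=\pm1$. The two atoms contribute $\frac12-\frac p2\beta t+\frac{p(p-1)}4t^2+O(|t|^3)$.

The continuous part contributes an even function whose second derivative is a positive multiple of $h(t)=\int_{-1}^1|y|^\alpha|t-y|^{p-2}dy$. We have
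$$h(t)-h(0)=\Big(\int_{\mathbb R}-\int_{|y|>1}\Big)|y|^\alpha\big(|t-y|^{p-2}-|y|^{p-2}\big)\,dy .$$
Both integrals converge absolutely, because $p-2>-1$ and $\alpha+p-3<-1$. The second is $O(|t|)$. By scaling, the first equals $J|t|^{q-2}$, where $J$ is its value at $t=1$. Adding to that integral its image under $y\mapsto1-y$ gives
$$2J=\int_{\mathbb R}\big(|y|^\alpha-|1-y|^\alpha\big)\big(|1-y|^{p-2}-|y|^{p-2}\big)\,dy .$$
The two factors have the same sign, since $\alpha>0>p-2$. So $J>0$, and integrating twice proves the lemma. ∎

*Proof of Theorem 3.* We first treat $k=1$.

**Reduction.** Take a system from Theorem 4 with one column and $\tilde O(N)$ variables. Multiply the right side of each equation by a new variable, and join the new variables by equalities along an expander. The result is a homogeneous system $Hx=0$ in $m=\tilde O(N)$ variables, where the rows and columns of $H$ have $\ell_1$ norm $O(1)$.

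In the Yes case it has a sign solution. In the No case $\|Hx\|_2^2=\Omega(m)$ for every sign vector $x$. To see this, negate $x$ if needed so that at least half of the new variables equal 1, and use expansion.

Let $M=I-H^TH/C_0$, with a constant $C_0$ large enough that $0\preceq M\preceq I$. Call a unit vector *flat* if its entries are $\pm m^{-1/2}$. In the Yes case $Mv=v$ for some flat $v$. In the No case $\|Mv\|_2^2\le1-\gamma'$ for all flat $v$, where $\gamma'>0$ is a constant.

Let $\zeta>0$ be a small constant and $T$ a large even constant. Let $g\in\mathbb R^m$ have coordinates $g_j=T^{-1/2}\sum_{l=1}^T\epsilon_{jl}$, where the signs $\epsilon_{jl}$ are $T$-wise independent and come from a sample space of size $\mathrm{poly}(m)$. For every unit vector $x$,
$$\mathbb E\langle g,x\rangle^2=1,\qquad\mathbb E\langle g,x\rangle^T=O_T(1),\qquad\mathbb E|\langle g,x\rangle|^q=(1\pm\zeta)\mu_q,\tag{6}$$
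where $\mu_q$ is the $q$-th absolute moment of a standard Gaussian. The last estimate holds for large $T$ by the method of moments. Indeed, the coefficients of the signs are at most $T^{-1/2}$, so each fixed moment tends to the Gaussian one, uniformly in $m$ and $x$.

Put $s=m^{-\theta}$. The mixed instance has one row for each point $g$ of the sample space, and $m$ columns. Position $(g,j)$ has loss $\phi_\beta$ with $\beta=(4b_2/p)\,s\,(Mg)_j$. Since $(Mg)_j=O_T(1)$, we have $|\beta|\le1$ for large $m$.

**The cost of a direction.** Write a matrix of rank at most one as $uv^T$ with $\|v\|_2=1$. Fix $v$, and let $z=s\langle g,Mv\rangle$. Let $f_g(t)$ be the cost of row $g$ when $u_g=t$, minus $mb_0$. This function is convex, and for $|t|\le1/2$ Lemma 7 gives
$$f_g(t)=b_2(t-z)^2-b_2z^2+\big(1+O(|t|^{3-q})\big)\,b_q|t|^q\|v\|_q^q .$$

Suppose $0<|z|\le\sqrt s$. Then $f_g(\pm3z)>0=f_g(0)$, so a minimizer $t$ has $|t|\le3|z|$. From $f_g(t)\le f_g(z)$ we get $(t-z)^2=O(|z|^q)$, and hence $t=(1+o(1))z$ as $m\to\infty$. Thus
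$$\min_tf_g(t)=-b_2z^2+(1+o(1))\,b_q|z|^q\|v\|_q^q .\tag{7}$$
This also holds when $z=0$.

By (6), the rows with $|z|>\sqrt s$ form an $O(s^{T/2})$ fraction of all rows. On them both sides of (7) are $O(m^2)$ in absolute value, since $-mb_0\le\min f_g\le0$ and $|z|=O(\sqrt m)$. Let $\Gamma=b_q\mu_qs^qm^{1-q/2}$, and take $T$ large enough that $m^2s^{T/2}=o(\Gamma)$. Averaging over the rows gives, uniformly in $v$,
$$\Phi(v):=\mathbb E_g\min_tf_g(t)=-b_2s^2\|Mv\|_2^2+(1\pm2\zeta)\,\Gamma\,\|Mv\|_2^q\;m^{q/2-1}\|v\|_q^q+o(\Gamma).$$

**Completeness.** A flat $v$ with $Mv=v$ has $\Phi(v)\le-b_2s^2+(1+3\zeta)\Gamma$.

**Soundness.** If $\|Mv\|_2^2\le1-\zeta$, then $\Phi(v)\ge-b_2s^2+\zeta b_2s^2-o(\Gamma)$. Since $s^2/\Gamma\to\infty$, this exceeds the completeness bound by more than $\Gamma$.

Otherwise, for $\zeta\le\gamma'/4$, the distance from $v$ to every flat vector is at least $\sqrt{1-\zeta}-\sqrt{1-\gamma'}\ge\gamma'/4$. Apply Lemma 1(1), with exponent $q$, to the numbers $\sqrt m\,v_j$ and sum over $j$. This gives
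$$m^{q/2-1}\|v\|_q^q\ge1+(q/2-1)\gamma'^2/16 .$$
For small enough $\zeta$, the value $\Phi(v)$ again exceeds the completeness bound by $\Omega(\Gamma)$.

**Finishing the proof.** The optimal cost per row is at most $mb_0$. By Lemma 2 we obtain an instance $A$ with $n=\mathrm{poly}(m)$ on which a $(1+\varepsilon)$-approximation decides the formula, for some
$$\varepsilon=\Theta(\Gamma/m)=\Theta\big(m^{-q(1/2+\theta)}\big).$$
By (5), time $n^{O(\varepsilon^{-a})}$ is $2^{o(N)}$, contradicting ETH.

For fixed $k>1$, use the block diagonal matrix $A'=\mathrm{diag}(BI_{k-1},A)$, where $B$ is a large polynomial in $n$. Clearly $\mathrm{OPT}_k(A')\le\mathrm{OPT}_1(A)$. Let $\left(\begin{smallmatrix}Z&Y'\\Y&W\end{smallmatrix}\right)$ be optimal for $A'$. Its entries differ from those of $A'$ by at most $\|A\|_p$, so $Z$ is invertible and $Z^{-1}$ has operator norm at most $2/B$. The Schur complement $W-YZ^{-1}Y'$ has rank at most one and differs from $W$ by $\mathrm{poly}(n)/B$ in each entry. Hence $\mathrm{OPT}_k(A')\ge\mathrm{OPT}_1(A)-\mathrm{poly}(n)/B$, and the gap is preserved up to a constant factor. ∎
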